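\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\act}{\mathbf{a}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Forgetting Thresholds for Time-Uniform Convergence of the Inverse Particle Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In inverse cognition, a defender watches the actions of an attacker and infers what the attacker's forward filter has learned. The inverse particle filter (I-PF) of Singh, Chattopadhyay and Mishra carries out this inference with $N$ particles. Its known guarantee bounds the fourth moment of the error at time $k$ by a multiple of $C_{k|k}/N^{2}$, with no control on the growth of $C_{k|k}$. This paper determines, on the scale of power laws, how quickly the forward filter must forget for that growth to be absent. Suppose that it forgets its initial state uniformly at the rate $n^{-\alpha}$. If the actions follow the model and $\alpha>1/2$, then the I-PF estimates Lipschitz functions with error $O(N^{-1/2})$ in every $L^{p}$, and all moments of the constant are bounded uniformly in time. For arbitrary action sequences, the constant is bounded when $\alpha>1$. Both thresholds are sharp. At the threshold no power of $N$ can be guaranteed, and below it the time-uniform error need not tend to zero. The main step shows that the optimal inverse filter inherits the forgetting rate of the forward filter, even when that rate is not summable. No mixing condition and no smallness condition are needed.
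\end{abstract}

\section{Introduction}\label{sec:intro}
A cognitive radar tracks a target and adapts its actions to its current estimate. The target knows its own trajectory and observes these actions in noise, so it can try to reconstruct the estimate. This is the \textit{inverse filtering} problem \cite{krishnamurthy,mattila}, in which the radar is called the attacker and the target the defender. For non-linear and non-Gaussian systems, Singh, Chattopadhyay and Mishra \cite{ipf} introduced the inverse particle filter (I-PF). Their main theorem \cite[Theorem~1]{ipf} states that, for given states and actions up to time $k$,
\begin{align}
\E|\ip{\pi^{N}_{k|k}}{\phi}-\ip{\pi_{k|k}}{\phi}|^{4}\leq C_{k|k}\frac{\|\phi\|^{4}_{k,4}}{N^{2}}.\label{eq:old}
\end{align}
Here $\pi_{k|k}$ is the optimal inverse filter, $\pi^{N}_{k|k}$ is its approximation with $N$ particles, and $\|\phi\|_{k,4}$ is a fourth-moment norm. The proof is an induction in which the constant is multiplied at every step. It therefore does not show that a fixed number of particles suffices for a long engagement. The growth of $C_{k|k}$ is raised in a remark of \cite{ipf} and again in \cite{thesis}, where the reader is referred to the mixing conditions of \cite{dg,lo}.

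Mixing conditions fit inverse filtering poorly. The hidden state is a deterministic function of its predecessor and of the attacker's observation. Its transition laws from two different states are often mutually singular, for instance when the observation has lower dimension than the state. What a good forward filter does offer is \textit{forgetting}: two copies that receive the same observations approach each other. We ask how much forgetting the I-PF needs.

\subsection{Prior Art}
The bound \eqref{eq:old} adapts the argument of Hu, Sch\"on and Ljung \cite{hu08}, whose $L^{p}$ version \cite{hu11} also concerns a fixed time. Time-uniform bounds of order $N^{-1/2}$ are classical under strong mixing \cite{dg,lo,delmoral}. Under local minorization, \cite{whiteley,dmo} control the asymptotic variance over time, while \cite{vanhandel} proves time-averaged consistency without a rate. Recently, Del Moral, Gerber and Jasra \cite{dgj} obtained time-uniform $N^{-1/2}$ bounds on non-compact spaces. Their models are time-homogeneous and have a transition density that is locally bounded above and below.

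The closest result known to us is that of Chopin, Del Moral and Rubenthaler \cite[Corollary~8]{cdr} on path-dependent likelihoods. They assume that the dependence on the path $n$ steps back is $O(\tau^{n})$, that the likelihoods vary by at most a factor $B$, and that $\tau B^{3}<1$. They obtain a time-uniform $L^{1}$ error of order $N^{-(1+3\log B/\log\tau)/2}\log N$. This requires sufficiently fast geometric forgetting and is slower than the Monte Carlo rate. Tong and van Handel \cite{tong} prove stability of the exact filter from couplings with square-summable distances, but their result is qualitative.

The two thresholds found here have analogues in statistical mechanics. Summable variations separate uniqueness from possible phase transitions in one-dimensional Gibbs measures \cite{ruelle,dyson}. Square summability plays this role for $g$-measures \cite{jo,bhs}, and random couplings lower the critical exponent in a similar way \cite{cov}. These results suggested the exponents, but our proofs do not use them.

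\subsection{Our Contributions}
Let the forward filter forget at the rate $n^{-\alpha}$.\\
\textbf{1) Time-uniform convergence.} We prove the rate in \eqref{eq:old} for every moment and every $N\geq1$, with a constant that does not grow with $k$. This holds for $\alpha>1/2$ when the actions follow the model, in the sense that all moments of the constant are bounded. It holds for $\alpha>1$ when the actions are arbitrary. For the systems considered here, this improves on \cite{cdr} in three ways: polynomial forgetting suffices, the smallness condition disappears, and the rate is $N^{-1/2}$.\\
\textbf{2) Stability of the optimal inverse filter.} Above the same thresholds, the optimal inverse filter also forgets at the rate $n^{-\alpha}$. For $1/2<\alpha\leq1$, the log-likelihood ratio between two initial states can be unbounded over time, so that the proof has to use cancellation.\\
\textbf{3) Sharpness.} A two-dimensional system with Gaussian noises shows that neither threshold can be reached or lowered.

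Sections~\ref{sec:optimal} and \ref{sec:ipf} recall the model and the algorithm. Section~\ref{sec:conv} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:summary} concludes. The proofs are in the appendices.

We write $\ip{\mu}{\phi}=\int\phi\,\dd\mu$, and $\mu\mathcal{M}$ for the image of a measure $\mu$ under a kernel $\mathcal{M}$. The $L^{p}$ norm of a random variable is $\|\cdot\|_{p}$, the $i$-th entry of a vector is $[\cdot]_{i}$, and $\y_{j:k}=(\y_{j},\ldots,\y_{k})$. The value of $C$ may change from line to line. All spaces are standard Borel and all maps are measurable.

\section{Optimal Inverse Filter}\label{sec:optimal}
\subsection{System model}
We use the model of \cite{ipf} and fix an arbitrary trajectory $\mathbf{x}_{0},\mathbf{x}_{1},\ldots$ of the defender. The attacker's observations $\y_{k}\in\mathsf{Y}_{k}$ are then independent, with laws $\rho_{k}=\rho(\cdot|\mathbf{x}_{k})$. The forward filter is
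\begin{align*}
\xh_{k}=T_{k}(\xh_{k-1},\y_{k}),\qquad T_{k}:\Z_{k-1}\times\mathsf{Y}_{k}\to\Z_{k},
\end{align*}
with $\xh_{0}$ independent of the observations. Given all these variables, the observed actions $\act_{k}$ are independent with strictly positive densities $\beta(\cdot|\xh_{k})$.

Each $\Z_{k}$ carries a pseudo-metric $d$. The basic choice is a subset of $\mathbb{R}^{n_{x}}$ with the Euclidean distance, but the state may also contain a covariance matrix or past observations. For $s\geq j$, let $X^{j,\z}_{s}$ be the state at time $s$ of the forward filter that starts from $\z\in\Z_{j}$ at time $j$. It is a function of $\y_{j+1:s}$.

We consider two sources of actions, each with its own exponent $\kappa$.\\
\textit{Case I} ($\kappa=1/2$): The actions are generated by the model, with any law for $\xh_{0}$.\\
\textit{Case II} ($\kappa=1$): The actions form a fixed sequence, which need not be typical of the model.

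\subsection{Optimal recursions}
Let $\mathcal{M}_{k}\phi(\z)=\int\phi(T_{k}(\z,\y),\y)\rho_{k}(\dd\y)$ and $\beta_{k}=\beta(\act_{k}|\cdot)$. The defender chooses a prior $\pi_{0|0}$ on $\Z_{0}$, which may differ from the true law of $\xh_{0}$. The optimal inverse filter for $(\xh_{k},\y_{k})$ is
\begin{align}
\pi_{k|k-1}=\pi_{k-1|k-1}\mathcal{M}_{k},\qquad
\ip{\pi_{k|k}}{\phi}=\frac{\ip{\pi_{k|k-1}}{\beta_{k}\phi}}{\ip{\pi_{k|k-1}}{\beta_{k}}}.\label{eq:optimal}
\end{align}
For a terminal time $k$, a function $\phi$ and $0\leq j<k$, define
\begin{align*}
h_{j}(\z)=\int\prod_{s=j+1}^{k}\beta_{s}(X^{j,\z}_{s})\rho_{s}(\dd\y_{s}),\qquad
\psi_{j}(\z)=\frac{1}{h_{j}(\z)}\int\phi(X^{j,\z}_{k},\y_{k})\prod_{s=j+1}^{k}\beta_{s}(X^{j,\z}_{s})\rho_{s}(\dd\y_{s}).
\end{align*}
Thus $\psi_{j}(\z)$ is the estimate of $\phi$ that the optimal inverse filter gives at time $k$ when it is initialized at $\z$ at time $j$. Both $h_{j}$ and $\psi_{j}$ depend on the actions only through $\act_{j+1:k}$.

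\section{Inverse PF}\label{sec:ipf}
The I-PF of \cite{ipf} starts from $N$ independent particles $\xh^{i}_{0}\sim\pi_{0|0}$ and repeats the following steps.\\
\textit{1) Sampling:} Draw $\widetilde{\y}^{i}_{k}\sim\rho_{k}$ independently. Let $\widetilde{\pi}^{N}_{k|k-1}$ be the empirical law of the pairs $(T_{k}(\xh^{i}_{k-1},\widetilde{\y}^{i}_{k}),\widetilde{\y}^{i}_{k})$.\\
\textit{2) Weighting:} Give these pairs weights proportional to $\beta_{k}$, which yields a probability measure $\widetilde{\pi}^{N}_{k|k}$.\\
\textit{3) Resampling:} Draw $N$ independent pairs $(\xh^{i}_{k},\y^{i}_{k})$ from $\widetilde{\pi}^{N}_{k|k}$. Their empirical law is $\pi^{N}_{k|k}$.

We study the error $\err^{N}_{k}=\ip{\pi^{N}_{k|k}}{\phi}-\ip{\pi_{k|k}}{\phi}$.

\begin{remark}[Modification step]
The proof of \eqref{eq:old} uses an optional step that repeats step 1 until the average likelihood reaches a threshold $\gamma_{k}$. We do not need this step, so termination is automatic. If $\inf_{\Z_{k}}\beta_{k}>0$, then any positive threshold below this infimum is allowed in \cite{ipf} and never triggers a repetition. The two algorithms then coincide.
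\end{remark}

\section{Convergence guarantees}\label{sec:conv}
Our conditions concern the forward filter, the action channel and the estimated function.\\
\textbf{A1.} There are $c,\alpha>0$ such that, for all $0\leq j\leq s$, all $\z,\z'\in\Z_{j}$ and all $\y_{j+1:s}$,
\begin{align*}
d(X^{j,\z}_{s},X^{j,\z'}_{s})\leq c\,(1+s-j)^{-\alpha}.
\end{align*}
\textbf{A2.} In Case I, for each $p\geq2$ there is $b_{p}<\infty$ such that, for all $k$ and $\z,\z'\in\Z_{k}$,
\begin{align*}
\left(\int\left|\frac{\beta(\act|\z')}{\beta(\act|\z)}-1\right|^{p}\beta(\act|\z)\,\dd\act\right)^{1/p}\leq b_{p}\,d(\z,\z').
\end{align*}
In Case II, there is $b<\infty$ such that $|\log\beta_{k}(\z)-\log\beta_{k}(\z')|\leq b\,d(\z,\z')$ for all $k$ and $\z,\z'\in\Z_{k}$.\\
\textbf{A3.} There is a finite number, the least of which we denote by $\|\phi\|_{d}$, such that on $\Z_{k}\times\mathsf{Y}_{k}$
\begin{align*}
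|\phi(\z,\y)-\phi(\z',\y')|\leq2\|\phi\|_{d},\qquad|\phi(\z,\y)-\phi(\z',\y)|\leq\|\phi\|_{d}\,d(\z,\z').
\end{align*}

By \textbf{A1}, each $\Z_{k}$ has diameter at most $c$, although these sets may follow an unbounded trajectory. In the Euclidean setting, \textbf{A3} therefore admits the coordinates of the state estimate itself. Nothing is assumed about the laws $\rho_{k}$, and none of the constants has to be small.

\begin{theorem}[Time-uniform I-PF convergence]\label{thm:main}
Assume \textbf{A1}--\textbf{A3} with $\alpha>\kappa$, and let $p\geq1$. For each $k\geq1$ there is a constant $C_{k|k}$, which may depend on $\act_{1:k}$ and $\phi$ but not on $N$, such that
\begin{align}
\E\left[|\err^{N}_{k}|^{p}\,\middle|\,\act_{1:k}\right]\leq C_{k|k}\frac{\|\phi\|_{d}^{p}}{N^{p/2}}\qquad\text{for all }N\geq1,\label{eq:main}
\end{align}
and the following hold.\\
\textit{1)} In Case I ($\alpha>1/2$), $\sup_{k}\E[C_{k|k}^{q}]<\infty$ for every $q\geq1$.\\
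\textit{2)} In Case II ($\alpha>1$), $\sup_{k}C_{k|k}<\infty$.\\
These suprema are bounded in terms of $p$, $q$ and the constants in \textbf{A1} and \textbf{A2} alone.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

For $p=4$, this is a time-uniform form of \eqref{eq:old}. The dimensions and the defender's trajectory enter only through the constants in the assumptions. Almost sure convergence now holds over growing horizons.

\begin{corollary}\label{cor:as}
Under the conditions of Theorem~\ref{thm:main}, with $\|\phi\|_{d}$ bounded over $k$, let $r,\varepsilon>0$. Then $\max_{k\leq N^{r}}|\err^{N}_{k}|=O(N^{-1/2+\varepsilon})$ almost surely. In Case I, also $C_{k|k}=O(k^{\varepsilon})$ almost surely.
\end{corollary}
\begin{proof}
Markov's inequality gives $\PP(\max_{k\leq N^{r}}|\err^{N}_{k}|>N^{-1/2+\varepsilon})\leq CN^{r-p\varepsilon}$ for every $p$, and $\PP(C_{k|k}>k^{\varepsilon})\leq Ck^{-q\varepsilon}$ for every $q$. For large exponents these bounds are summable, and the Borel--Cantelli lemma applies.
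\end{proof}

Theorem~\ref{thm:main} rests on the following property of the exact recursion \eqref{eq:optimal}.

\begin{theorem}[Inherited forgetting]\label{thm:stab}
Assume \textbf{A1}--\textbf{A3} with $\alpha>\kappa$. For every $p\geq1$, there is $C$, depending only on $p$ and the constants in \textbf{A1} and \textbf{A2}, such that
\begin{align*}
\|\psi_{j}(\z)-\psi_{j}(\z')\|_{p}\leq C\,\|\phi\|_{d}\,(k-j)^{-\alpha}\qquad(0\leq j<k,\ \z,\z'\in\Z_{j}).
\end{align*}
In Case I, the norm is taken over actions generated from any value of $\xh_{j}$. In Case II, the difference is deterministic.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:stab}.
\end{proof}

The condition $\alpha>\kappa$ cannot be relaxed in either case.

\begin{theorem}[Sharpness]\label{thm:sharp}
In either case, let $0<\alpha\leq\kappa$ and $\varepsilon>0$. There is a system satisfying \textbf{A1}--\textbf{A3}, with $n_{x}=2$, Gaussian $\rho$ and $\beta$, a linear $\phi$ with $\|\phi\|_{d}\leq1$, and $\act_{k}\equiv1$ in Case II, for which the following hold.\\
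\textit{1)} If $\alpha<\kappa$, then $\limsup_{k\to\infty}\E|\err^{N}_{k}|\geq1/2$ for every $N$.\\
\textit{2)} If $\alpha=\kappa$, then $\sup_{k}\E|\err^{N}_{k}|\geq N^{-\varepsilon}$ for all large $N$.
\end{theorem}
\begin{proof}
The system is described in Section~\ref{subsec:relay} and analyzed in Appendix~\ref{app:sharp}.
\end{proof}

\begin{remark}[Deceptive actions]
Take $1/2<\alpha<1$ in the system of Section~\ref{subsec:relay}. The I-PF is accurate to order $N^{-1/2}$ at every time if the attacker acts according to the model. The same system defeats every fixed $N$ if the defender is shown a constant action.
\end{remark}

\begin{remark}[Scope]
The fixed-time bound \eqref{eq:old} needs no forgetting. Theorem~\ref{thm:sharp} shows that a time-uniform bound does need such a condition, since its systems satisfy the hypotheses of \cite{ipf}. Assumption \textbf{A1} is uniform in the observations, and so it excludes an unconstrained Kalman filter driven by unbounded noise. Theorem~\ref{thm:sharp} concerns the I-PF as defined in \cite{ipf}, which resamples at every step. We do not settle forgetting rates that differ from $n^{-\kappa}$ only by logarithmic factors.
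\end{remark}

\section{Example systems}\label{sec:examples}
\subsection{Action channels}
Let $\act_{k}=g(\xh_{k})+\boldsymbol{\epsilon}_{k}$, with $g$ Lipschitz for $d$. For non-degenerate Gaussian noise, the likelihood ratio in \textbf{A2} has the law of $\exp(tU-t^{2}/2)$, where $U$ is standard normal and $t\leq Cd(\z,\z')\leq Cc$. Hence \textbf{A2} holds in Case I, even though the actions are unbounded. It holds in Case II when the residuals $\act_{k}-g(\z)$, $\z\in\Z_{k}$, are uniformly bounded. If the noise has a Lipschitz log-density, as Laplace, logistic and Student noises do, then \textbf{A2} holds in both cases and for all action sequences.

\subsection{Forward filters}
\textit{1) Geometric forgetting:} Assumption \textbf{A1} holds for every $\alpha$ if the maps $T_{k}(\cdot,\y)$ are uniform contractions on sets of bounded diameter. It also holds for the hidden Markov model filter with a positive transition matrix and positive likelihoods, by contraction in the Hilbert metric \cite{lo}.

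\textit{2) Power-law corrections:} On $[0,1]$, let $T(z,y)=z+\lambda\operatorname{sgn}(y-z)|y-z|^{1+1/\alpha}$ with $0<\lambda\leq\alpha/(1+\alpha)$. This map is non-decreasing in $z$. It reduces a gap $e$ between two states to at most $e-\lambda2^{-1/\alpha}e^{1+1/\alpha}$, which gives \textbf{A1} with exponent $\alpha$.

\textit{3) Long memory:} Let the attacker's estimate be $\sum_{n<k}\vartheta_{n}\y_{k-n}$, with bounded additive observation noise and $|\vartheta_{n}|=O(n^{-1-\alpha})$. Weights of this size arise from fractional differencing of order $\alpha$ \cite{hosking}. Take the observation history as the state and the distance between estimates as $d$. Then \textbf{A1} holds with exponent $\alpha$.

\subsection{A relay system}\label{subsec:relay}
Divide time into consecutive epochs $J=1,2,\ldots$. Epoch $J$ consists of stages $i=J,J-1,\ldots,0$, in that order, and stage $i$ lasts $2^{i}$ steps. The observations are standard normal. Within an epoch, let $\sigma_{i}\in\{-1,1\}$ be the sign of the first observation of stage $i$, and put $\sigma_{J+1}=1$. Throughout stage $i$,
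\begin{align}
\xh_{s}=\delta_{i}\,(\sigma_{i},\ \sigma_{i}\sigma_{i+1}),\qquad\delta_{i}=c_{0}2^{-\alpha i},\qquad a_{s}=[\xh_{s}]_{2}+\epsilon_{s},\label{eq:relay}
\end{align}
where $c_{0}\geq2$ and the $\epsilon_{s}$ are standard normal. This is a recursion on $\Z_{s}=\{-\delta_{i},\delta_{i}\}^{2}$, with $\Z_{0}=\{\mathbf{0}\}$. At the first step of a stage $i<J$, it reads $\sigma_{i+1}$ from the first coordinate of the state. Within a stage it keeps the state unchanged. The function $\phi=[\xh]_{1}/c_{0}$ equals $\sigma_{0}$ at the end of each epoch.

\section{Summary}\label{sec:summary}
The long-run accuracy of the I-PF is governed by the forgetting exponent $\alpha$ of the attacker's filter. The Monte Carlo rate holds uniformly in time for $\alpha>1/2$ if the actions follow the model, and for $\alpha>1$ if they are arbitrary. At these values no polynomial rate can be guaranteed, and below them time-uniform convergence can fail altogether.

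\appendices
\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}
The following conventions apply here and in Appendix~\ref{app:main}. After subtracting a constant and rescaling, we may assume that $|\phi|\leq1$ and $\|\phi\|_{d}\leq1$. We fix reference states $\z^{*}_{j}\in\Z_{j}$ and abbreviate $X^{j,\z^{*}_{j}}_{s}$ to $X^{j,*}_{s}$. On $\Z_{j}$, we replace $d(\z,\z')$ by the larger pseudo-metric $\sup_{s\geq j}\sup_{\y}d(X^{j,\z}_{s},X^{j,\z'}_{s})$. This preserves \textbf{A1}--\textbf{A3} and ensures that
\begin{align}
d(X^{j,\z}_{s},X^{j,\z'}_{s})\leq d(\z,\z').\label{eq:nonexp}
\end{align}

For a random variable $F$ and a number $f\geq0$, the notation $F\prec f$ means that $\|F\|_{p}\leq C_{p}f$ for every $p<\infty$. The constants $C_{p}$ must be uniform in all time indices, states and values of $N$. This relation is preserved under products, sums and conditional expectations, by the inequalities of H\"older, Minkowski and Jensen.

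For use in Claim~\ref{claim:sup}, we work with a slightly larger class of functions in Case I. We allow $\phi$ to depend on an auxiliary random variable $\mathbf{V}$, independent of the system and of the algorithm, provided that
\begin{align}
\phi(\z,\y,\mathbf{V})\prec1,\qquad\phi(\z,\y,\mathbf{V})-\phi(\z',\y,\mathbf{V})\prec d(\z,\z')\label{eq:randomphi}
\end{align}
uniformly in $\z,\z',\y$. The symbol $\A$ denotes the actions in the time window under consideration, together with $\mathbf{V}$ if it is present.

\subsection{Preliminaries to the proof}
Fix a window $(j,k]$. A \textit{signal} is a sequence $u=(u_{s})_{j<s\leq k}$ in which $u_{s}$ is a $\Z_{s}$-valued function of $\y=\y_{j+1:k}$. It determines a law $P_{u}$ of $(\y,\A)$, with expectation $E_{u}$. In Case I, we draw $\y$ from $\prod_{s}\rho_{s}$ and then draw the $\act_{s}$ independently from $\beta(\cdot|u_{s})$. In Case II, the actions are fixed and we draw $\y$ from the law proportional to
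\begin{align}
\prod_{s=j+1}^{k}\beta_{s}(u_{s}(\y))\,\rho_{s}(\dd\y_{s}).\label{eq:post}
\end{align}
In both cases, \eqref{eq:post} is the conditional law of $\y$ given $\A$, up to normalization. Moreover, $\dd P_{u'}/\dd P_{u}$ is a constant multiple of $\prod_{s}\beta_{s}(u'_{s})/\beta_{s}(u_{s})$. Define
\begin{align*}
D(u,u')=\sup_{\y}\Big(\sum_{s}d(u_{s},u'_{s})^{1/\kappa}\Big)^{\kappa},\qquad D_{0}=c\Big(\sum_{n\geq1}n^{-\alpha/\kappa}\Big)^{\kappa}<\infty.
\end{align*}
We write $P^{j,\z}$ and $E^{j,\z}$ for the signal $(X^{j,\z}_{s})_{s}$. By \textbf{A1}, two signals of this form are at distance at most $D_{0}$.

\begin{lemma}\label{lem:compare}
Let $D=D(u,u')$ be bounded by a fixed constant. Put $\Lambda=\dd P_{u'}/\dd P_{u}$ and $\bar{\Lambda}=E_{u}[\Lambda|\A]$. Under $P_{u}$,
\begin{align}
\Lambda^{\pm1}\prec1,\qquad\bar{\Lambda}^{\pm1}\prec1,\qquad\Lambda-1\prec D.\label{eq:lr}
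\end{align}
If $F=F(\y,\A)\prec f$ under $P_{u}$, then $F\prec f$ under $P_{u'}$ as well, and
\begin{align}
E_{u'}[F|\A]-E_{u}[F|\A]\prec Df.\label{eq:perturb}
\end{align}
\end{lemma}
\begin{proof}
In Case II, $e^{-2bD}\leq\Lambda\leq e^{2bD}$, which gives \eqref{eq:lr}.

In Case I, condition on $\y$ and write $d_{s}=d(u_{s},u'_{s})\leq c$. The factors $\lambda_{s}=\beta_{s}(u'_{s})/\beta_{s}(u_{s})$ are independent, have mean one, and satisfy $\|\lambda_{s}-1\|_{p}\leq b_{p}d_{s}$. For an integer $p\geq2$, the linear term in the expansion of $(1+(\lambda_{s}-1))^{p}$ has mean zero, so $E_{u}[\lambda_{s}^{p}|\y]\leq1+Cd_{s}^{2}$. Each partial product $\Lambda_{s}=\prod_{t\leq s}\lambda_{t}$ therefore has $p$-th moment at most $e^{CD^{2}}$. Exchanging $u$ and $u'$ bounds $E_{u}\Lambda^{-p}=E_{u'}\Lambda^{-p-1}$. The sum $\Lambda-1=\sum_{s}\Lambda_{s-1}(\lambda_{s}-1)$ consists of martingale differences with $L^{p}$ norms at most $Cd_{s}$. Burkholder's inequality, stated as Lemma~\ref{lem:burk} below, gives $\Lambda-1\prec D$. The bounds on $\bar{\Lambda}^{\pm1}$ follow from Jensen's inequality.

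In both cases, $E_{u'}|F|^{p}\leq(E_{u}\Lambda^{2})^{1/2}(E_{u}|F|^{2p})^{1/2}$. Finally, by Bayes' formula, the left side of \eqref{eq:perturb} equals $E_{u}[(\Lambda-\bar{\Lambda})F|\A]/\bar{\Lambda}$, and $\Lambda-\bar{\Lambda}\prec D$.
\end{proof}

All signals used below on a given window lie within a bounded distance of each other. By Lemma~\ref{lem:compare}, the relation $\prec$ thus has the same meaning under each of their laws.

The next lemma bounds a covariance along a Markov chain by cross ratios, which are not required to be bounded. Exchanging parts of two independent copies is a familiar device for Gibbs measures; see, for example, \cite{vdb}.

\begin{lemma}\label{lem:swap}
Let $K\geq2$, and let $Y=(Y_{1},\ldots,Y_{K})$ have a density proportional to $L_{1}(Y_{1})\prod_{i=2}^{K}L_{i}(Y_{i-1},Y_{i})$ with respect to a product probability measure, where all $L_{i}>0$. Let $Y'$ be an independent copy, and put
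\begin{align*}
e_{i}=L_{i}(Y_{i-1},Y_{i})L_{i}(Y'_{i-1},Y'_{i}),\quad e'_{i}=L_{i}(Y_{i-1},Y'_{i})L_{i}(Y'_{i-1},Y_{i}),\quad\xi_{i}=\max\{e_{i}/e'_{i},\,e'_{i}/e_{i}\}.
\end{align*}
For square-integrable $G(Y_{1})$ and $F(Y_{K})$, set $Q=(G(Y_{1})-G(Y'_{1}))(F(Y_{K})-F(Y'_{K}))$. Then
\begin{align*}
|\operatorname{Cov}(G,F)|\leq\frac{1}{2(K-1)^{2}}\,\E\Big[|Q|\sum_{i=2}^{K}\xi_{i}\Big].
\end{align*}
\end{lemma}
\begin{proof}
We have $2\operatorname{Cov}(G,F)=\E Q$. Write the law of $(Y,Y')$ as $\prod_{i\geq2}e_{i}\,\dd m$, where $m$ is the doubled product measure multiplied by $L_{1}(Y_{1})L_{1}(Y'_{1})$ and by a constant. For $i\geq2$, let $S_{i}$ exchange $Y_{i:K}$ with $Y'_{i:K}$. This map preserves $m$ and changes the sign of $Q$. It exchanges $e_{i}$ with $e'_{i}$, and it fixes $e_{l}$ and $e'_{l}$ for $l\neq i$. The numbers $\tau_{i}=|e_{i}-e'_{i}|/(e_{i}+e'_{i})$ are invariant under all these maps. Averaging over $S_{2},\ldots,S_{K}$ in turn gives
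\begin{align*}
|\E Q|=\Big|\int Q\prod_{i}\frac{e_{i}-e'_{i}}{2}\,\dd m\Big|\leq\int|Q|\prod_{i}\tau_{i}\prod_{i}\frac{e_{i}+e'_{i}}{2}\,\dd m=\E\Big[|Q|\prod_{i}\tau_{i}\Big],
\end{align*}
where the last step undoes the averaging. Since $\tau_{i}=(\xi_{i}-1)/(\xi_{i}+1)\leq1-1/\xi_{i}$,
\begin{align*}
\prod_{i}\tau_{i}\leq\exp\Big(-\sum_{i}\xi_{i}^{-1}\Big)\leq\Big(\sum_{i}\xi_{i}^{-1}\Big)^{-1}\leq\frac{1}{(K-1)^{2}}\sum_{i}\xi_{i}.
\end{align*}
The last inequality compares the harmonic and arithmetic means.
\end{proof}

We now obtain a first, slow rate of forgetting. Put
\begin{align*}
\nu=\frac{\alpha-\kappa}{1+\alpha},\qquad\text{so that}\qquad0<\nu<\min\{1,\alpha-\kappa\}.
\end{align*}

\begin{lemma}\label{lem:slow}
Let $1\leq l<k-j$, and let $F\prec f$ be a function of $\y_{j+l+1:k}$ and $\A$. Then, for $\z,\z'\in\Z_{j}$,
\begin{align*}
E^{j,\z'}[F|\A]-E^{j,\z}[F|\A]\prec l^{-\nu}f.
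\end{align*}
\end{lemma}
\begin{proof}
Put $R=\lceil l^{1-\nu}\rceil$ and $K=\lfloor l/R\rfloor$. If $K<2$, then $l$ is bounded and \eqref{eq:perturb} suffices. Otherwise $1/(K-1)\leq Cl^{-\nu}$. Let $t_{i}=j+iR$, and split the window into blocks $B_{i}=(t_{i-1},t_{i}]$ for $1\leq i<K$ and $B_{K}=(t_{K-1},k]$. Let $Y_{i}$ collect the observations in $B_{i}$. Then $F$ is a function of $Y_{K}$ and $\A$.

\textbf{(a) Truncation.} Define a signal $v$ by $v_{s}=X^{j,\z}_{s}$ on $B_{1}$, and $v_{s}=X^{t_{i-2},*}_{s}$ on $B_{i}$ for $i\geq2$. Define $v'$ in the same way from $\z'$. On $B_{i}$ we have $s-t_{i-2}>R$. By \textbf{A1}, the distance from $v$ to $(X^{j,\z}_{s})_{s}$ is at most
\begin{align*}
c\Big(K\sum_{n>R}n^{-\alpha/\kappa}\Big)^{\kappa}\leq Cl^{\kappa}R^{-\alpha}\leq Cl^{\kappa-\alpha(1-\nu)}=Cl^{-\nu},
\end{align*}
and likewise for $v'$. By \eqref{eq:perturb}, it remains to bound $E_{v'}[F|\A]-E_{v}[F|\A]$.

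The signals $v$ and $v'$ differ only on $B_{1}$, and $D(v,v')\leq D_{0}$. Hence $\Lambda=\dd P_{v'}/\dd P_{v}$ is a function of $Y_{1}$ and $\A$, and
\begin{align}
E_{v'}[F|\A]-E_{v}[F|\A]=\operatorname{Cov}_{v}(\Lambda,F|\A)/\bar{\Lambda}.\label{eq:cov}
\end{align}
Given $\A$, the law of $Y$ under $P_{v}$ has the form required in Lemma~\ref{lem:swap}, with $L_{i}=\prod_{s\in B_{i}}\beta_{s}(v_{s})$.

\textbf{(b) Cross ratios.} For a signal $u$, let $P^{(2)}_{u}$ be the law of $(Y,Y',\A)$ in which $(Y,\A)\sim P_{u}$ and $Y'$ is a conditionally independent copy of $Y$ given $\A$. We show that $\xi_{i}\prec1$ under $P^{(2)}_{v}$, uniformly in $2\leq i\leq K$.

Let $v^{\circ}$ equal $X^{t_{i-1},*}_{s}$ on $B_{i}$ and equal $v$ elsewhere. Then $D(v,v^{\circ})\leq D_{0}$ by \textbf{A1}. Suppressing $\A$ in the notation, we can write
\begin{align*}
\frac{\dd P_{v}}{\dd P_{v^{\circ}}}=\Psi(Y_{i-1},Y_{i})=\frac{L_{i}(Y_{i-1},Y_{i})}{L^{\circ}_{i}(Y_{i})}
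\end{align*}
for a positive function $L^{\circ}_{i}$. With $\bar{\Psi}=E_{v^{\circ}}[\Psi|\A]$, it follows that
\begin{align}
\frac{e_{i}}{e'_{i}}=\frac{\Psi(Y_{i-1},Y_{i})\Psi(Y'_{i-1},Y'_{i})}{\Psi(Y_{i-1},Y'_{i})\Psi(Y'_{i-1},Y_{i})},\qquad
\frac{\dd P^{(2)}_{v}}{\dd P^{(2)}_{v^{\circ}}}=\frac{\Psi(Y_{i-1},Y_{i})\Psi(Y'_{i-1},Y'_{i})}{\bar{\Psi}}.\label{eq:cross}
\end{align}
For $v^{\circ}$, no factor of \eqref{eq:post} links $Y_{1:i-1}$ to $Y_{i:K}$. Under $P^{(2)}_{v^{\circ}}$, the four pieces $Y_{1:i-1}$, $Y_{i:K}$, $Y'_{1:i-1}$ and $Y'_{i:K}$ are therefore independent given $\A$. Either left piece, joined to either right piece and to $\A$, has the law $P_{v^{\circ}}$. By \eqref{eq:lr}, every factor in \eqref{eq:cross} and its reciprocal are $\prec1$ under $P^{(2)}_{v^{\circ}}$. H\"older's inequality gives $\xi_{i}\prec1$ under $P^{(2)}_{v}$.

\textbf{(c) Conclusion.} Apply Lemma~\ref{lem:swap} conditionally on $\A$, with $G=\Lambda$. Under $P^{(2)}_{v}$ we have $Q\prec f$ and $\sum_{i}\xi_{i}\prec K-1$. Thus \eqref{eq:cov} is $\prec f/(K-1)\leq Cl^{-\nu}f$.
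\end{proof}

\subsection{Proof of the theorem}
For $\theta\geq0$, let $\mathcal{H}(\theta)$ be the statement that
\begin{align*}
\psi_{j}(\z)-\psi_{j}(\z')\prec(k-j)^{-\theta}\quad\text{under }P^{j,\z''},
\end{align*}
uniformly in $j<k$ and $\z,\z',\z''\in\Z_{j}$. Since $\psi_{j}(\z)=E^{j,\z}[\phi(X^{j,\z}_{k},\y_{k})|\A]\prec1$, the statement $\mathcal{H}(0)$ holds. We raise $\theta$ to $\alpha$ in finitely many steps.

Uniform bounds at a later time $t>j$ may be applied under $P^{j,\z}$ to states that are functions of $\y_{j+1:t}$. Indeed, given these observations, $\act_{t+1:k}$ has the same law as under $P^{t,\z''}$ with $\z''=X^{j,\z}_{t}$. We refer to this as \textit{conditioning at time $t$}.

\begin{claim}\label{claim:close}
Assume $\mathcal{H}(\theta)$. If $t<k$ and $\z,\z'\in\Z_{t}$ satisfy $d(\z,\z')\leq\varepsilon$, then
\begin{align*}
\psi_{t}(\z')-\psi_{t}(\z)\prec\varepsilon\,\Sigma_{\theta}(k-t),\qquad\Sigma_{\theta}(n)=\sum_{i\geq0:\,2^{i}\leq n}2^{i(\kappa-\theta)}.
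\end{align*}
\end{claim}
\begin{proof}
Work on the window $(t,k]$. For $t\leq r\leq k$, let $u^{r}$ be the signal equal to $X^{t,\z'}_{s}$ for $s\leq r$ and to $X^{t,\z}_{s}$ for $s>r$. By \textbf{A1} and \eqref{eq:nonexp}, for $r<r'$,
\begin{align*}
D(u^{r},u^{r'})\leq\min\{D_{0},\ \varepsilon(r'-r)^{\kappa}\}.
\end{align*}
Put $\Phi=\phi(X^{t,\z}_{k},\y_{k})$ and $I_{r}=E_{u^{r}}[\Phi|\A]$. Then $I_{t}=\psi_{t}(\z)$. Also, $I_{k}-\psi_{t}(\z')\prec\varepsilon$ by \eqref{eq:nonexp} and \eqref{eq:randomphi}, and $I_{k}-I_{k-1}\prec\varepsilon$ by \eqref{eq:perturb}.

Let $t\leq r<r'<k$. Under both $P_{u^{r}}$ and $P_{u^{r'}}$, formula \eqref{eq:post} shows that the conditional mean of $\Phi$ given $\y_{t+1:r'}$ and $\A$ is $\psi_{r'}(X^{t,\z}_{r'})$. As $\psi_{r'}(\z^{*}_{r'})$ depends only on $\A$,
\begin{align*}
I_{r'}-I_{r}=E_{u^{r'}}[F|\A]-E_{u^{r}}[F|\A],\qquad F=\psi_{r'}(X^{t,\z}_{r'})-\psi_{r'}(\z^{*}_{r'}).
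\end{align*}
Conditioning at time $r'$ and $\mathcal{H}(\theta)$ give $F\prec(k-r')^{-\theta}$. By \eqref{eq:perturb},
\begin{align*}
I_{r'}-I_{r}\prec\varepsilon(r'-r)^{\kappa}(k-r')^{-\theta}.
\end{align*}
Take $r'=k-2^{i}$ and $r=\max\{t,k-2^{i+1}\}$, and sum over all $i\geq0$ with $2^{i}<k-t$.
\end{proof}

\begin{claim}\label{claim:boot}
$\mathcal{H}(\theta)$ implies $\mathcal{H}(\min\{\theta+\nu,\alpha\})$.
\end{claim}
\begin{proof}
Let $n=k-j$. For $n<3$, use $\mathcal{H}(0)$. Otherwise put $l=\lfloor n/3\rfloor$ and $t=j+2l$, so that $k-t\geq n/3$. The state $\zeta=X^{j+l,*}_{t}$ depends only on $\y_{j+l+1:t}$, and $d(X^{j,\z}_{t},\zeta)\leq cl^{-\alpha}$ by \textbf{A1}. Since $\psi_{j}(\z)=E^{j,\z}[\psi_{t}(X^{j,\z}_{t})|\A]$, Claim~\ref{claim:close} and conditioning at time $t$ give
\begin{align*}
\psi_{j}(\z)-E^{j,\z}[\psi_{t}(\zeta)|\A]\prec n^{-\alpha}\Sigma_{\theta}(n).
\end{align*}
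The same holds for $\z'$. Conditioning at time $t$ also gives $F=\psi_{t}(\zeta)-\psi_{t}(\z^{*}_{t})\prec n^{-\theta}$. Lemma~\ref{lem:slow} applies to this $F$, and we obtain
\begin{align*}
\psi_{j}(\z)-\psi_{j}(\z')\prec n^{-\theta-\nu}+n^{-\alpha}\Sigma_{\theta}(n).
\end{align*}
If $\theta>\kappa$, then $\Sigma_{\theta}$ is bounded. If $\theta\leq\kappa$, the second term is at most $Cn^{-\theta-(\alpha-\kappa)}\log n\leq Cn^{-\theta-\nu}$, because $\nu<\alpha-\kappa$.
\end{proof}

Starting from $\mathcal{H}(0)$, we reach $\mathcal{H}(\alpha)$ after $\lceil\alpha/\nu\rceil$ applications of Claim~\ref{claim:boot}. This proves Theorem~\ref{thm:stab}, also for the functions in \eqref{eq:randomphi}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use the following consequence of Burkholder's square function inequality \cite{burkholder} and Minkowski's inequality. It also holds conditionally on the initial $\sigma$-algebra.

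\begin{lemma}\label{lem:burk}
For $p\geq2$, there is $C_{p}$ such that all martingale differences $M_{1},\ldots,M_{n}$ in $L^{p}$ satisfy $\|\sum_{i}M_{i}\|_{p}^{2}\leq C_{p}\sum_{i}\|M_{i}\|_{p}^{2}$.
\end{lemma}

\subsection{Preliminaries to the proof}
Fix $k$. For $1\leq j\leq k$, write $n=k-j+1$. Put $h_{k}=1$, $\psi_{k}=\phi$ and $\psi^{*}_{k}=0$, and put $\psi^{*}_{j}=\psi_{j}(\z^{*}_{j})$ for $j<k$. On $\Z_{j}\times\mathsf{Y}_{j}$, define
\begin{align*}
H_{j}=\beta_{j}h_{j},\qquad r_{j}=H_{j}/H_{j}(\z^{*}_{j}),\qquad\chi_{j}=n^{\alpha}(\psi_{j}-\psi^{*}_{j}).
\end{align*}
These functions depend on the actions only through $\act_{j:k}$.

\begin{lemma}\label{lem:moments}
Let $\varphi$ be one of $r_{j}$, $1/r_{j}$ and $\chi_{j}$. Uniformly in the arguments, and in Case I conditionally on any value of $\xh_{j}$,
\begin{align}
\varphi(\z,\y)\prec1,\qquad\varphi(\z,\y)-\varphi(\z',\y)\prec n^{\alpha+\kappa}d(\z,\z').\label{eq:varphi}
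\end{align}
Consequently, $\ip{\mu}{|\varphi|^{q}}\prec1$ for each $q\geq1$ and each random probability measure $\mu$ determined by $\act_{1:j-1}$ and by the random numbers of the algorithm.
\end{lemma}
\begin{proof}
Regard $(X^{j,\z}_{s})_{j\leq s\leq k}$ as a signal on the window $(j-1,k]$. The signals from $\z$ and $\z'$ are at distance $D\leq\min\{D_{0},n^{\kappa}d(\z,\z')\}$. In Case I, $H_{j}(\z)$ is the density of $\act_{j:k}$ given $\xh_{j}=\z$, so $H_{j}(\z')/H_{j}(\z)$ is the variable $\bar{\Lambda}$ of Lemma~\ref{lem:compare}. In Case II, this ratio lies in $[e^{-bD},e^{bD}]$. In both cases, it and its reciprocal are $\prec1$, and its difference from one is $\prec D$. This proves \eqref{eq:varphi} for $r_{j}^{\pm1}$. For $\chi_{j}$ with $j<k$, use Theorem~\ref{thm:stab} and Claim~\ref{claim:close} with $\theta=\alpha$. For $\chi_{k}$, use \eqref{eq:randomphi}.

For the last assertion, Jensen's inequality gives $\ip{\mu}{|\varphi|^{q}}^{p}\leq\ip{\mu}{|\varphi|^{qp}}$. In Case II, $\varphi$ is deterministic and bounded. In Case I, $\mu$ and $\varphi$ are independent given $\xh_{j}$, so \eqref{eq:varphi} bounds the expectation.
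\end{proof}

\subsection{Proof of the theorem}
By Jensen's inequality, it suffices to treat even integers $p\geq2$. From now on $\A$ contains all of $\act_{1:k}$. We use the standard telescoping decomposition of the particle error \cite{dg,delmoral}. Since $n^{-\alpha}$ need not be summable, we stop it at lag $N$ and separate its martingale part.

\noindent\textbf{Decomposition:} Let $\eta_{j}=\widetilde{\pi}^{N}_{j|j-1}$. Let $\mu_{1}=\pi_{1|0}$ and $\mu_{j}=\widetilde{\pi}^{N}_{j-1|j-1}\mathcal{M}_{j}$ for $j\geq2$. Let $\mathcal{G}_{j}$ be generated by $\A$ and by the pairs produced in step 1 up to time $j$. Given $\mathcal{G}_{j-1}$, the measure $\eta_{j}$ is the empirical law of $N$ independent draws from $\mu_{j}$. Lemma~\ref{lem:moments} applies to $\eta_{j}$, $\mu_{j}$ and $\pi_{j|j-1}$. Define
\begin{align}
\Gamma_{j}(\mu)=\frac{\ip{\mu}{H_{j}\psi_{j}}}{\ip{\mu}{H_{j}}}=\psi^{*}_{j}+n^{-\alpha}\frac{\ip{\mu}{r_{j}\chi_{j}}}{\ip{\mu}{r_{j}}}.\label{eq:Gamma}
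\end{align}
The identities $\mathcal{M}_{j}H_{j}=h_{j-1}$ and $\mathcal{M}_{j}(H_{j}\psi_{j})=h_{j-1}\psi_{j-1}$ give $\Gamma_{j}(\mu_{j})=\Gamma_{j-1}(\eta_{j-1})$ for $j\geq2$. They also give $\Gamma_{j}(\pi_{j|j-1})=\ip{\pi_{k|k}}{\phi}$ for every $j$. With $j_{1}=\max\{1,k-N+1\}$, we thus have
\begin{align}
\ip{\widetilde{\pi}^{N}_{k|k}}{\phi}-\ip{\pi_{k|k}}{\phi}=\sum_{j=j_{1}}^{k}\big(\Gamma_{j}(\eta_{j})-\Gamma_{j}(\mu_{j})\big)+\big(\Gamma_{j_{1}}(\mu_{j_{1}})-\Gamma_{j_{1}}(\pi_{j_{1}|j_{1}-1})\big).\label{eq:tele}
\end{align}
Put
\begin{align*}
w_{j}&=r_{j}/\ip{\mu_{j}}{r_{j}},&M_{j}&=\ip{\eta_{j}}{w_{j}(\psi_{j}-\Gamma_{j}(\mu_{j}))},\\
G_{j}&=r_{j}^{2p}+r_{j}^{-2p}+\chi_{j}^{2p}\geq1,&\Xi_{j,N}&=\E[\ip{\mu_{j}}{G_{j}}^{3}|\A].
\end{align*}
The $M_{j}$ are martingale differences for $(\mathcal{G}_{j})$, and $\Xi_{j,N}\prec1$ by Lemma~\ref{lem:moments}.

\begin{claim}\label{claim:particle}
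The difference \eqref{eq:tele} equals $\sum_{j=j_{1}}^{k}M_{j}+\mathcal{R}_{N}$, where
\begin{align}
\E\Big[\Big|\sum_{j=j_{1}}^{k}M_{j}\Big|^{p}\,\Big|\,\A\Big]^{2/p}\leq\frac{C}{N}\sum_{j=1}^{k}n^{-2\alpha}\,\Xi_{j,N},\qquad\mathcal{R}_{N}\prec N^{-\min\{\alpha,3/4\}}.\label{eq:split}
\end{align}
In particular, \eqref{eq:tele} is $\prec N^{-1/2}$, also for the functions in \eqref{eq:randomphi}.
\end{claim}
\begin{proof}
Let $f=\ip{\mu_{j}}{G_{j}}^{1/(2p)}\geq1$. In $L^{2p}(\mu_{j})$, the norms of $r_{j}^{\pm1}$ and $\chi_{j}$ are at most $f$. As $1/\ip{\mu_{j}}{r_{j}}\leq\ip{\mu_{j}}{1/r_{j}}$, the norm of $w_{j}$ is at most $f^{2}$. The norm of
\begin{align*}
n^{\alpha}(\psi_{j}-\Gamma_{j}(\mu_{j}))=\chi_{j}-\ip{\mu_{j}}{w_{j}\chi_{j}}
\end{align*}
is then at most $2f^{3}$. Given $\mathcal{G}_{j-1}$, the variable $M_{j}$ is therefore an average of $N$ independent centered terms with $L^{p}$ norm at most $2n^{-\alpha}f^{5}$. Lemma~\ref{lem:burk} yields
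\begin{align}
\E[|M_{j}|^{p}|\mathcal{G}_{j-1}]\leq CN^{-p/2}n^{-\alpha p}\ip{\mu_{j}}{G_{j}}^{3}.\label{eq:local}
\end{align}
A second application of Lemma~\ref{lem:burk}, given $\A$, proves the first bound in \eqref{eq:split}, since $\Xi_{j,N}^{2/p}\leq\Xi_{j,N}$.

Because \eqref{eq:local} holds for every even $p$, we have $M_{j}\prec N^{-1/2}n^{-\alpha}$. In the same way, $1-\ip{\eta_{j}}{w_{j}}\prec N^{-1/2}$. Also, $1/\ip{\eta_{j}}{w_{j}}\leq\ip{\mu_{j}}{r_{j}}\ip{\eta_{j}}{1/r_{j}}\prec1$. Hence
\begin{align*}
\Gamma_{j}(\eta_{j})-\Gamma_{j}(\mu_{j})-M_{j}=M_{j}\,\frac{1-\ip{\eta_{j}}{w_{j}}}{\ip{\eta_{j}}{w_{j}}}\prec N^{-1}n^{-\alpha}.
\end{align*}
The last term of \eqref{eq:tele} vanishes if $j_{1}=1$. Otherwise it corresponds to $n=N$, and it is $\prec N^{-\alpha}$ by \eqref{eq:Gamma} and Lemma~\ref{lem:moments}. Thus $\mathcal{R}_{N}\prec N^{-1}\sum_{n\leq N}n^{-\alpha}+N^{-\alpha}$, which gives the second bound. The final assertion follows because $p$ is arbitrary and $\alpha>1/2$.
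\end{proof}

\noindent\textbf{Resampling:} We return to a deterministic $\phi$ with $|\phi|\leq1$. Given $\mathcal{G}_{k}$, the difference $\ip{\pi^{N}_{k|k}}{\phi}-\ip{\widetilde{\pi}^{N}_{k|k}}{\phi}$ is an average of $N$ independent centered terms bounded by $2$. Its conditional $L^{p}$ norm is at most $CN^{-1/2}$. In Case II the actions are not random, so this and Claim~\ref{claim:particle} prove part 2 of the theorem.

\noindent\textbf{One constant for all $N$:} In Case I, we have so far bounded the error after averaging over the actions. To obtain \eqref{eq:main}, we must take the supremum over $N$ before averaging. We use the following fact, valid for each fixed $\varepsilon>0$:
\begin{align}
U_{N}\prec fN^{-\varepsilon}\ \text{ for all }N\quad\Longrightarrow\quad\sup_{N}|U_{N}|\prec f.\label{eq:supN}
\end{align}
It follows from $\E\sup_{N}|U_{N}|^{q}\leq\sum_{N}\E|U_{N}|^{q}$ with $q>1/\varepsilon$.

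\begin{claim}\label{claim:sup}
In Case I, $\sup_{N}\Xi_{j,N}\prec n^{\varepsilon}$ for each fixed $\varepsilon>0$.
\end{claim}
\begin{proof}
Let $\Delta_{N}=\ip{\mu_{j}}{G_{j}}-\ip{\pi_{j|j-1}}{G_{j}}$. By Lemma~\ref{lem:moments}, both terms are $\prec1$, and the second does not depend on $N$. If $j=1$, then $\Delta_{N}=0$. For $j\geq2$,
\begin{align*}
\Delta_{N}=n^{\alpha+\kappa}\big(\ip{\widetilde{\pi}^{N}_{j-1|j-1}}{\phi'}-\ip{\pi_{j-1|j-1}}{\phi'}\big),\qquad\phi'=n^{-\alpha-\kappa}\mathcal{M}_{j}G_{j}.
\end{align*}
This is an error at time $j-1$, for a function that depends on $\mathbf{V}=\act_{j:k}$.

Define a law $\PP^{*}$ as follows. The variables $\xh_{0:j}$ and $\act_{1:j-1}$ and the particles up to time $j-1$ keep their joint law, while $\mathbf{V}$ is drawn independently with density $H_{j}(\z^{*}_{j})$. Now $G_{j}$ is a polynomial in $r_{j}^{\pm1}$ and $\chi_{j}$. By \eqref{eq:varphi} and \eqref{eq:nonexp}, the function $\phi'$ satisfies \eqref{eq:randomphi} under $\PP^{*}$. Claim~\ref{claim:particle}, with terminal time $j-1$, gives $\Delta_{N}\prec n^{\alpha+\kappa}N^{-1/2}$ under $\PP^{*}$. The true law of these variables has density $r_{j}(\xh_{j})$ with respect to $\PP^{*}$, and this density is $\prec1$ under $\PP^{*}$ by \eqref{eq:varphi}. By the Cauchy--Schwarz inequality, the bound on $\Delta_{N}$ also holds under the true law.

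Combining it with $\Delta_{N}\prec1$, we get $\Delta_{N}\prec(n^{\alpha+\kappa}N^{-1/2})^{\varepsilon'}$ for every $\varepsilon'\in(0,1]$. By \eqref{eq:supN}, $\sup_{N}\E[|\Delta_{N}|^{3}|\A]\prec n^{3\varepsilon'(\alpha+\kappa)}$. Since $\Xi_{j,N}\leq4\ip{\pi_{j|j-1}}{G_{j}}^{3}+4\E[|\Delta_{N}|^{3}|\A]$, the claim follows for small $\varepsilon'$.
\end{proof}

Set $C_{k|k}=\sup_{N}N^{p/2}\E[|\err^{N}_{k}|^{p}|\A]$. By \eqref{eq:split} and the resampling bound,
\begin{align*}
C_{k|k}^{1/p}\leq C+C\Big(\sum_{j=1}^{k}n^{-2\alpha}\sup_{N}\Xi_{j,N}\Big)^{1/2}+\sup_{N}N^{1/2}\E[|\mathcal{R}_{N}|^{p}|\A]^{1/p}.
\end{align*}
The sum is $\prec1$ by Claim~\ref{claim:sup} with $\varepsilon<2\alpha-1$. The last term is $\prec1$ by \eqref{eq:split} and \eqref{eq:supN}, because $\min\{\alpha,3/4\}>1/2$. Hence $C_{k|k}\prec1$ uniformly in $k$, which is part 1.\hfill$\square$

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
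Consider the system \eqref{eq:relay}, with $d$ the Euclidean distance.

\noindent\textbf{Assumptions:} Let $s$ lie in stage $i$. If $s-j\geq3\cdot2^{i}$, then $\y_{j+1:s}$ determines $\sigma_{i}$ and $\sigma_{i+1}$, so two runs started at time $j$ agree at time $s$. Otherwise their distance is at most $2\sqrt{2}\,\delta_{i}\leq2\sqrt{2}\,c_{0}3^{\alpha}(1+s-j)^{-\alpha}$. This proves \textbf{A1}. In Case I, \textbf{A2} holds for the Gaussian channel by Section~\ref{sec:examples}. In Case II, $a_{s}=1$ gives $\log\beta_{s}(\z)-\log\beta_{s}(\z')=[\z-\z']_{2}$ on $\Z_{s}$. Finally, $\|\phi\|_{d}\leq1$.

In the rest of the proof, $k$ is the last time of epoch $J$.

\noindent\textbf{Optimal filter:} The products $\sigma_{i}\sigma_{i+1}$, $0\leq i\leq J$, are independent uniform signs, and their product is $\sigma_{0}$. The likelihood of stage $i$ involves only $\sigma_{i}\sigma_{i+1}$. Therefore
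\begin{align*}
\ip{\pi_{k|k}}{\phi}=\prod_{i=0}^{J}m_{i},\qquad m_{i}=\tanh\Big(\delta_{i}\sum_{s\in\text{stage }i}a_{s}\Big).
\end{align*}
Put $\lambda_{i}=c_{0}2^{(\kappa-\alpha)i}\geq2$. In Case II, $m_{i}=\tanh\lambda_{i}\geq1-2e^{-2\lambda_{i}}$. In Case I, the $m_{i}$ are independent, and $(1-\E|m_{i}|)/2$ is the Bayes error for the sign $\sigma_{i}\sigma_{i+1}$. This error is the standard normal tail at $\lambda_{i}$, so $\E|m_{i}|\geq1-e^{-\lambda_{i}^{2}/2}$. In both cases,
\begin{align}
\E|\ip{\pi_{k|k}}{\phi}|\geq\prod_{i=0}^{J}(1-e^{-\lambda_{i}}).\label{eq:exact}
\end{align}

\noindent\textbf{Particle filter:} At the first step of the epoch, the particles receive independent uniform signs $\sigma_{J}$, whatever their past. Let $\ell=\lceil2^{\alpha J/2}\rceil\leq2^{J}$. We compare the I-PF with a neutral version, in which the first $\ell$ resamplings of the epoch use equal weights. At those times, each normalized weight of the I-PF is at least $e^{-2\delta_{J}|a_{s}|}/N$. Given the actions, the two versions can thus be coupled so that their outputs differ with probability at most $2N\delta_{J}\sum_{s}|a_{s}|$, where the sum runs over these $\ell$ times.

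In the neutral version, let $\mathcal{C}$ be the event that, after these $\ell$ resamplings, all particles descend from a single particle of the first step. Two given particles have different ancestors with probability $(1-1/N)^{\ell}$. Hence $\PP(\mathcal{C}^{c}|\A)\leq N^{2}e^{-\ell/N}\leq N^{3}/\ell$.

Now reverse the signs of all simulated observations of the epoch. This preserves their law and the event $\mathcal{C}$. On $\mathcal{C}$, it also preserves all later weights. They are equal during the rest of stage $J$, and in a stage $i<J$ they depend only on the products $\sigma_{i}\sigma_{i+1}$. The output, however, changes sign. So the event $\mathcal{C}$ contributes zero to the conditional mean of the neutral output. Since outputs lie in $[-1,1]$ and $\E|a_{s}|\leq1+c_{0}$,
\begin{align}
\E\Big|\E[\ip{\pi^{N}_{k|k}}{\phi}|\A]\Big|\leq\frac{N^{3}}{\ell}+4N\delta_{J}\ell(1+c_{0})\leq CN^{3}2^{-\alpha J/2},\label{eq:pf}
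\end{align}
where $C$ depends only on $c_{0}$.

\noindent\textbf{Conclusion:} By Jensen's inequality, \eqref{eq:exact} and \eqref{eq:pf},
\begin{align*}
\E|\err^{N}_{k}|\geq\prod_{i=0}^{J}(1-e^{-\lambda_{i}})-CN^{3}2^{-\alpha J/2}.
\end{align*}
If $\alpha<\kappa$, choose $c_{0}$ so large that $\sum_{i\geq0}e^{-\lambda_{i}}\leq1/2$, and let $J\to\infty$. This gives part 1.

If $\alpha=\kappa$, the product equals $2^{-\varrho(J+1)}$ with $\varrho=-\log_{2}(1-e^{-c_{0}})$. Choose $c_{0}$ so large that $16\varrho<\min\{\varepsilon,1\}$, and take $J=\lceil16\log_{2}N\rceil$ for $N\geq2$. As $\alpha\geq1/2$, we obtain $\E|\err^{N}_{k}|\geq2^{-2\varrho}N^{-16\varrho}-C/N$. This is at least $N^{-\varepsilon}$ for large $N$, which gives part 2.\hfill$\square$

\end{document}
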